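# Adjusting for a coarse propensity score without finding it: minimax rates and optimal intervals with many discrete controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does it help that a few strata would remove all confounding, if nobody knows which strata they are? We answer this question for a covariate with $K$ categories and a sample of size $n$. If the propensity score takes at most $J\ge2$ unknown values and the covariate distribution is known, the average treatment effect can be estimated consistently exactly when $K=o(n^{1+1/(2J-2)})$. This range includes samples that miss almost every category. We determine the minimax rate up to constants, and we construct a confidence interval that is valid for every propensity score and adapts optimally to $J$. In contrast, a two-valued prognostic score does not improve the minimax rate. Neither does a two-valued propensity score when there is no side information about the covariate.

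## 1. Introduction

Hahn and Herren (2022) ask whether precision can be gained by replacing a discrete control variable with a function that has fewer levels. They compare the propensity score, the generalized prognostic score, the principal deconfounding function and constant control functions. Throughout, the level sets of these functions are given to the analyst.

In applications the level sets are usually missing. Learning them for $K$ categories takes on the order of $K$ observations, which is about what it costs to adjust for every category. With no structure, the minimax error is of order $n^{-1/2}+K/(n\log n)$ (Zeng et al., 2024; Tan and Syrgkanis, 2026). One might therefore expect the mere existence of a coarse control function to be worthless.

We show that this expectation is right for three of the four functions and wrong, by a power of $n$, for the propensity score. In the following summary $J\ge2$ is fixed and all rates are capped at one.

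| Assumed to have at most $J$ levels | Covariate distribution | Minimax error |
|---|---|---|
| Propensity score | known, uniform | $n^{-1/2}(1+K/n)^{J-1}$ |
| Propensity score | known, arbitrary | $n^{-1/2}+\dfrac{K^{1-1/(2J-2)}}{n}+\Big(\dfrac{K^{J-1}}{n^{J-1/2}}\Big)^{1-\frac{2J-3}{(2J-1)^2}}$ |
| Propensity score | unknown | as with no assumption |
| Any of the other three | any of the above | as with no assumption |

The optimal estimator does not need to recover the strata. It uses the few categories that happen to be sampled several times. Most of the gain is also available without assuming that the propensity score is coarse, because the same repetitions can certify that it is.

Section 2 sets up the problem. Section 3 presents three theorems, and Section 4 illustrates them. Section 5 discusses earlier work and limitations. The longer proofs are in the appendices.

## 2. A formal framework for unknown strata

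### 2.1 Data and estimand

The covariate $X$ takes values in $\{1,\dots,K\}$, $K\ge 2$, with probabilities $p_x$. The treatment $Z$ is binary and the outcome $Y$ lies in $[0,1]$. Write
$$\pi(x)=\mathbb P(Z=1\mid X=x),\qquad \mu_z(x)=\mathbb E(Y\mid X=x,Z=z).$$
We assume consistency, conditional unconfoundedness given $X$, and $\kappa\le\pi\le1-\kappa$ for a fixed $\kappa\in(0,1/2)$. A *process* is a choice of $(p,\pi,\mu_0,\mu_1)$. For a set $A$ of categories let
$$\bar\tau_A=\sum_{x\in A}p_x\{\mu_1(x)-\mu_0(x)\}.$$
The average treatment effect $\bar\tau$ is this sum over all categories.

We observe $n\ge2$ independent triples $(X,Z,Y)$ and $m-n\ge0$ further draws of $X$ alone. The case $m=\infty$ means that $p$ is known. The minimax risk of a model is $\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\bar\tau|$, with the supremum taken over its processes.

Procedures may be randomized. Replacing $Y$ by a Bernoulli$(Y)$ draw preserves $\mu_0$ and $\mu_1$, so we may take $Y$ to be binary.

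Unless stated otherwise, the constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$ and on the integer $J$ or $k$ under discussion.

### 2.2 Control functions

We use the terminology of Hahn and Herren (2022).

- The *generalized prognostic score* has the level sets of $(\mu_0,\mu_1)$; see also Hansen (2008).
- The *principal deconfounding function* is $\mathbb E\{\pi(X)\mid\mu_0(X),\mu_1(X)\}$.
- A *constant control function* is a stratification such that, on each stratum, either $\pi$ or $(\mu_0,\mu_1)$ is constant.

Let $\Pi_J$ be the model in which $\pi$ takes at most $J$ values. The values, their level sets and the outcome means are all unknown.

### 2.3 What repeated categories reveal

For upper bounds it is convenient to make the category counts independent.

When $p$ is known, we use only the first $n'\sim\text{Poisson}(n/2)$ triples. The counts $N_x$ among them are independent Poisson variables.

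When $m<\infty$, we take $n'\sim\text{Binomial}(m,n/(2m))$ and condition on the counts $M_x$ among all $m$ records. By exchangeability, the $N_x$ are then independent $\text{Binomial}(M_x,n/(2m))$ variables. In this case we redefine $p_x$ as $M_x/m$, which changes $\bar\tau$ by at most $m^{-1/2}$ in mean absolute value.

In both cases $n'>n$ has probability at most $e^{-n/6}$. On that event we report $0$, or the interval $[-1,1]$. This affects none of our bounds, so we argue as if $n'$ triples were always available.

Put $n_x=np_x$ and drop categories with $p_x=0$. Provided $M_x\ge k$ when $m<\infty$,
$$\mathbb P(N_x\ge k)\gtrsim\min(1,n_x)^k,\qquad \mathbb P(N_x\le n_x/4)\le e^{-n_x/16}.\tag{1}$$
For the first bound, split $N_x$ into $k$ independent counts with comparable means and require each to be positive. The second is Chernoff's bound.

Let $f$ be a function of $k$ pairs $(Z,Y)$ with $|f|\lesssim1$. Let $U_x$ be its average over ordered $k$-tuples of distinct units in category $x$, and put
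$$\hat f_x=U_x\,\mathbf 1\{N_x\ge k\}/\mathbb P(N_x\ge k).$$

**Lemma 1.** *The statistic $\hat f_x$ is unbiased for the mean of $f$ on $k$ independent units from category $x$, and $\mathbb V(\hat f_x)\lesssim n_x^{-1}+n_x^{-k}$. If $f=\prod_{i\le k}\{Z_i-\pi(x)\}$, then $\mathbb V(\hat f_x)\lesssim n_x^{-k}$.*

*Proof.* Unbiasedness follows by conditioning on $N_x$. If $n_x\le4k$, then (1) gives $\mathbb E\hat f_x^2\lesssim n_x^{-k}$.

Suppose $n_x>4k$. Given $N_x\ge k$, the variance of $U_x$ is $O(1/N_x)$. The law of total variance and (1) give $\mathbb V(\hat f_x)\lesssim n_x^{-1}+e^{-n_x/16}$. For the product kernel, the terms from distinct subsets of units are centered and uncorrelated. The conditional mean is then zero and the conditional variance is at most $\binom{N_x}{k}^{-1}$, so (1) gives the last claim. ∎

**Definition 1.** The *moments of order at most $k$ on $A$* are
$$\sum_{x\in A}p_x\pi(x)^j,\qquad\sum_{x\in A}p_x\mu_1(x)\pi(x)^j,\qquad\sum_{x\in A}p_x\mu_0(x)\{1-\pi(x)\}^j,\qquad1\le j\le k.$$

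Apply Lemma 1 to the kernels $Z_1\cdots Z_j$, $Y_1Z_1\cdots Z_j$ and $Y_1(1-Z_1)\cdots(1-Z_j)$. Each moment then has an unbiased estimate with standard deviation $\lesssim n^{-1/2}+v_k(A)$, where
$$v_k(A)^2=\sum_{x\in A}p_x^2/n_x^k .$$
If $k\ge2$ and $p_x\ge t$ on $A$, then
$$v_k(A)^2\le Kt^{2-k}/n^k.\tag{2}$$
For uniform $p$ and the set of all categories, $v_k$ equals
$$\varepsilon_k=(K^{k-1}/n^k)^{1/2}.$$

The estimand corresponds to the missing exponent $j=0$. It can be recovered from any polynomial that nearly vanishes on the propensity values.

**Lemma 2.** *Suppose two processes share $p$, and their moments of order at most $k$ on $A$ differ by at most $v$. Let $\omega$ be monic of degree $k$ with all roots in $[\kappa,1-\kappa]$. Then*
$$\Big|\sum_Ap_x\{\omega(\pi(x))-\omega(\pi'(x))\}\Big|\lesssim v,\tag{3}$$
$$|\bar\tau_A-\bar\tau_A'|\lesssim v+\sum_Ap_x\{|\omega(\pi(x))|+|\omega(\pi'(x))|\}.\tag{4}$$

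*Proof.* The coefficients of $\omega$ are bounded, which gives (3).

Since $|\omega(0)|\ge\kappa^k$, the polynomial $1-\omega(t)/\omega(0)$ has bounded coefficients and no constant term. Hence $\sum_Ap_x\mu_1\{1-\omega(\pi)/\omega(0)\}$ is a bounded linear combination of moments. It differs from $\sum_Ap_x\mu_1$ by at most $\kappa^{-k}\sum_Ap_x|\omega(\pi)|$. For $\mu_0$, expand $1-\omega(t)/\omega(1)$ in powers of $1-t$. Applying this to both processes gives (4). ∎

## 3. Minimax and adaptive statistical control

### 3.1 A coarse propensity score

Fix $J\ge2$ and put
$$r=2J-1,\qquad\varepsilon=\varepsilon_r=\frac{K^{J-1}}{n^{J-1/2}},\qquad\alpha=1-\frac{r-2}{r^2},$$
$$\rho=\min\Big\{1,\ n^{-1/2}+\frac{K^{1-1/(r-1)}}{n}+\varepsilon^{\alpha}\Big\}.$$

**Theorem 1.** *For all $n$ and $K$, the minimax risk $R$ over $\Pi_J$ satisfies the following.*

*(a) If $p$ is known to be uniform, then $R\asymp\min\{1,n^{-1/2}+\varepsilon\}$.*

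*(b) If $p$ is known and ranges over all distributions, then $R\asymp\rho$.*

*(c) If $p$ is unknown and there are $m$ covariate records in all, then*
$$\rho+\min\Big\{1,\frac K{m\log m}\Big\}\ \lesssim\ R\ \lesssim\ \rho+\frac Km.$$

For binary outcomes under the same overlap condition, Tan and Syrgkanis (2026) give an estimator with mean squared error $O\{n^{-1}+K^2/(n\log n)^2\}$ when $K\lesssim n\log n$. It needs no structure. So the lower bound in (c) is sharp at $m=n$: without side information about $p$, a two-valued propensity score is as hard as an arbitrary one.

The proof is in Appendices A–C. Its idea is as follows.

Two processes in $\Pi_J$ have at most $2J$ propensity values between them. A polynomial of degree $2J-1$ can vanish at all but one of these. The sum in (3) then has a single term, so it controls the absolute values in (4). This gives (a), with no separation required between the levels.

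Unequal probabilities produce the two other terms of $\rho$.

1. A very common category reveals one propensity value. Rare categories must then be seen in groups of $2J-2$. The mass that is too rare for this can be as large as $K^{1-1/(2J-2)}/n$.
2. Categories of ordinary size cannot distinguish two interlaced sets of levels lying within $\varepsilon^{1/r}$ of each other. Rarer categories of total mass $\eta$ can then conceal a bias $\eta\varepsilon^{1-1/r}$. Estimating their moments of order $r$ instead costs $\varepsilon\eta^{1-r/2}$. The two balance at $\varepsilon^\alpha$.

### 3.2 Intervals that do not assume coarseness

An analyst may be unwilling to specify $J$. Call an interval *honest* if it covers $\bar\tau$ with probability at least $0.95$ under every process with the given $p$. Define
$$\Phi_k(p)=\min_A\{p(A^c)+v_k(A)\}.$$
For uniform $p$ this equals $\min(1,\varepsilon_k)$. For any $p$ and $k\ge2$ it is at most $2K^{1-1/k}/n$, by (2).

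For a distribution $G$ of propensity values, put $Q_0(G)=1$ and
$$Q_J(G)=\min_{t_1,\dots,t_J\in[\kappa,1-\kappa]}\int\prod_{l=1}^J(t-t_l)^2\,dG(t).$$
This vanishes exactly when $G$ is supported on at most $J$ points. Let $G_\pi$ be the law of $\pi(X)$.

**Theorem 2.** *Let $p$ be known. There is an honest interval $I$, not depending on $J$, for which the following hold.*

*(a) For every process and every $J\ge1$,*
$$\mathbb E|I|\lesssim n^{-1/2}+\Phi_{2J}(p)+Q_J(G_\pi).$$

*(b) For every $p$ and $J\ge1$, every honest interval has expected length $\gtrsim n^{-1/2}+\Phi_{2J}(p)$ at some process in $\Pi_J$.*

*(c) Let $p$ be uniform and $K\ge n^{1+\gamma}$, with $\gamma>0$. Draw $\pi(1),\dots,\pi(K)$ independently from any distribution $G$ on $[\kappa',1-\kappa']$, where $\kappa<\kappa'<1/2$. Put*
$$\ell(G)=\min\Big\{1,\ \min_{J\ge1}\,[\,Q_J(G)+\varepsilon_{2J}\,]\Big\}.$$
*Averaged over this draw, $\mathbb E|I|\lesssim\ell(G)$ whatever the outcome means. Every honest interval has expected length $\gtrsim\ell(G)$ when $\mu_0=0$ and $\mu_1=\kappa/(2\pi)$. The constants here depend only on $\kappa$, $\kappa'$ and $\gamma$.*

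Thus one interval has optimal length on each $\Pi_J$, at each covariate distribution. In the setting of (c), it is also optimal at each propensity distribution, coarse or not.

*Proof of the upper bounds.* For each $J$, let $A_J$ attain $\Phi_{2J}(p)$ and put $u_J=n^{-1/2}+v_{2J}(A_J)$. By Lemma 1 and Chebyshev's inequality, there is a constant $C_J$ such that all moments of order at most $2J$ on $A_J$ are within $C_Ju_J$ of their estimates, with probability at least $1-0.05\cdot2^{-J}$.

Call a process *compatible* if it has the given $p$ and meets these constraints for every $J$. Let $I$ be the smallest closed interval containing the effects of all compatible processes. Then $I$ is honest.

Fix $J$. Let $Lu_J$ be the largest estimation error among the true moments on $A_J$, so that $\mathbb EL\lesssim1$. Let $\omega=\prod_l(t-t_l)^2$ attain $Q_J(G_\pi)$. Since $\omega\ge0$, (3) shows that every compatible process satisfies
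$$\sum_{A_J}p_x|\omega(\pi'(x))|\lesssim Q_J(G_\pi)+(L+1)u_J.$$
By (4), its effect is within a constant times $Q_J(G_\pi)+(L+1)u_J+p(A_J^c)$ of the truth. This proves (a).

For (c), note that $\mathbb EQ_J(G_\pi)\le Q_J(G)$ and $n^{-1/2}\le\varepsilon_{2J}$. Also $\varepsilon_{2J}\ge1$ once $2J-1\ge1/\gamma$, so only boundedly many $J$ matter. ∎

The lower bounds are proved in Appendix B.

### 3.3 Coarse prognostic scores

Let $\mathcal D$ be any nonempty set of pairs $(p,\pi)$. Write $R(\mathcal D)$ for the minimax risk when the outcome means are unrestricted. Write $R_2(\mathcal D)$ for the risk when $(\mu_0,\mu_1)$ takes at most two values.

**Theorem 3.** *For all $\mathcal D$, $n$, $m$ and $K$, we have $R_2(\mathcal D)\asymp R(\mathcal D)$, with constants depending only on $\kappa$.*

*Proof.* Clearly $R_2\le R$. For the converse we turn an estimator for the two-valued model into an estimator of $\sum_xp_x\mu_1(x)$ in the unrestricted model.

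Generate for each category an infinite list of treated outcomes, independently of all $(X_i,Z_i)$, and hand them out in order. Let $\xi_x$ be the first entry. The $\xi_x$ are independent Bernoulli$(\mu_1(x))$ variables, and $\xi_x$ is observed whenever category $x$ has a treated unit.

Replace each treated outcome by a fresh Bernoulli$(1/4+\xi_{X_i}/2)$ draw, and each control outcome by a fresh Bernoulli$(1/4)$ draw. Given $\xi$, the new data come from a two-valued process with the same $(p,\pi)$ and effect $\frac12\sum_xp_x\xi_x$. So $\sum_xp_x\xi_x$ can be estimated with risk arbitrarily close to $2R_2$.

In this proof, let $N_x$ and $N_{x,1}$ count all units and treated units in category $x$ among the $n$ triples. Let $I_x=\mathbf 1\{N_{x,1}>0\}$, and let $\bar Y_x$ be the mean of the original treated outcomes. Add $\sum_xI_x(N_x/n)(\bar Y_x-\xi_x)$ to the estimate. The remaining error is $\sum_xe_x$, where
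$$e_x=I_x\frac{N_x}n\{\bar Y_x-\mu_1(x)\}+\Big(p_x-I_x\frac{N_x}n\Big)\{\xi_x-\mu_1(x)\}.$$
Given the $(X_i,Z_i)$, these terms are independent and centered. Using $\mathbb E(I_x/N_{x,1}\mid N_x)\le2/\{\kappa(N_x+1)\}$, we get
$$\mathbb Ee_x^2\lesssim\frac{p_x}n+\mathbb E\Big(p_x-\frac{N_x}n\Big)^2+p_x^2e^{-\kappa np_x}\lesssim\frac{p_x}n.$$

Treating the control arm in the same way gives $R\le4R_2+Cn^{-1/2}$. Finally, $R_2\gtrsim n^{-1/2}$ by the two-point argument in Appendix B.1. ∎

**Corollary 1.** *For any $J\ge2$, the minimax rate is unchanged by assuming that the generalized prognostic score, the principal deconfounding function, or some constant control function has at most $J$ levels.*

*Proof.* A two-valued prognostic score is itself a constant control function, and the principal deconfounding function is a function of it. Each model therefore lies between the two models of Theorem 3. ∎

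## 4. Vignettes

### 4.1 Twins, triplets and quadruplets

Suppose the categories are equally likely. Each was treated with probability $a$ or $b$, but the record of which is lost. For two units from category $x$,
$$\mathbb E\,\frac{Y_1Z_1(a+b-Z_2)}{ab}=\mu_1(x)\,\frac{\pi(x)\{a+b-\pi(x)\}}{ab}=\mu_1(x).$$
One twin's treatment supplies an unbiased inverse propensity weight for the other. So if $a$ and $b$ are known, Lemma 1 gives consistency whenever $K=o(n^2)$.

If $a$ and $b$ are unknown, triplets are needed, and the exact condition is $K=o(n^{3/2})$. If the interval must also allow for more than two levels, quadruplets are needed, and the exact condition is $K=o(n^{4/3})$.

### 4.2 How many categories can be afforded?

With $p$ known, Theorem 1 gives these necessary and sufficient conditions.

| | Consistency | Root-$n$ rate, uniform $p$ | Root-$n$ rate, all $p$ |
|---|---|---|---|
| $J=2$ | $K=o(n^{3/2})$ | $K=O(n)$ | $K=O(n^{15/16})$ |
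| $J\ge3$ | $K=o(n^{1+1/(2J-2)})$ | $K=O(n)$ | $K=O(n^{(J-1)/(2J-3)})$ |

Knowledge of $p$ alone does not explain these gains. Taking $J$ large in Theorem 1(a) shows that the unrestricted model has no consistent estimator when $K\ge n^{1+\gamma}$, for any $\gamma>0$. By Corollary 1, the same is true with a two-valued prognostic score.

This reverses the comparison for known strata, where Hahn and Herren find prognostic stratification the more attractive choice.

### 4.3 Adjustment without selection

Let $p$ be uniform and $K=n^{6/5}$. Choose each $\pi(x)$ and each $\mu_1(x)$ from two fixed values by independent coin flips. The sample misses a fraction at least $1-n^{-1/5}$ of the categories. Hence neither regression, nor its level sets, can be estimated consistently. Nevertheless, Theorem 1 estimates $\bar\tau$ with error $O(n^{-3/10})$.

### 4.4 Nearly coarse propensity scores

If $\pi$ stays within $h$ of a set of $J$ values, then $Q_J(G_\pi)\le h^2$. The interval of Theorem 2 therefore pays a second-order price for the approximation. Stratifying on the $J$ groups, even if they were known, can leave a bias of order $h$.

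Coarseness is also necessary. In Theorem 2(c), fix $G$ and take $K=\lceil n^{1+\gamma}\rceil$. Honest intervals can shrink to a point for all outcome means if and only if $G$ is supported on at most $J$ points for some $J$ with $(2J-1)\gamma<1$.

## 5. Discussion

### 5.1 Earlier results revisited

**Many discrete controls.** The closest work is Zeng et al. (2024). They prove the lower bound $K/(n\log n)$ for the unrestricted model, and show that homogeneous effects permit $K=o(n^2)$. They also give a negative result on the value of knowing $p$. Theorem 1 allows arbitrary heterogeneity, and shows that knowing $p$ is worth a power of $n$ once the propensity score is coarse. Herren and Hahn (2023) study the benefit of pooling categories by a *known* propensity score.

**One learnable regression.** Robins and Ritov (1997) showed that some restriction is needed when the propensity score is unknown. Liu, Wang and Wang (2023) and Gu et al. (2026) obtain fast rates when one nuisance function is learnable and the other is arbitrary. In Section 4.3 neither is learnable.

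**Pooling within categories.** Our statistics are relatives of higher-order influence functions (Robins et al., 2008) and of collision estimators (Acharya et al., 2017). The idea of bounding treatment effects by polynomials in the propensity score, estimated from a few units with the same covariates, appears in Lee and Weidner (2021). Theorem 2 lets the data select the polynomial and shows that no honest interval has a better rate.

**Finite mixtures.** It is classical that $2J-1$ trials identify a $J$-component binomial mixture (Teicher, 1963). Vandermeulen and Scott (2019) establish the roles of $2J-1$ and $2J$ for general grouped samples. Interpolation at the atoms of two mixtures follows Wu and Yang (2020), and the scale $\varepsilon^{1/r}$ is the one found by Heinrich and Kahn (2018). The treatment effect is estimated much more accurately than the atoms themselves.

### 5.2 Unlabeled covariates

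Hahn and Herren suggest using large auxiliary samples to learn the propensity function. For the gains found here, auxiliary records need contain neither treatment nor outcome.

For nearly uniform covariates, few such records are needed. Suppose all $p_x\ge1/(2K)$ and $m\ge16rK\log n$. In Appendix A, let $A_0$ consist of the categories with $M_x<m/(4K)$, and put all others in $A_1$. By Chernoff's bound the expected mass of $A_0$ is at most $1/n$, and (2) gives $v_r(A_1)\lesssim\varepsilon$. Inequality (7) then gives the rate of Theorem 1(a).

### 5.3 Limitations

The constants grow with $J$, and we have not tracked that growth. For $n<m<\infty$, the two sides of Theorem 1(c) differ by a logarithm in their last term. Theorem 3 is a worst-case statement, and its hard processes have a constant mean in one arm. It leaves room for gains when the prognostic levels are separated in both arms.

## Appendix A. Proof of the upper bounds in Theorem 1

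The bounds are trivial if $\varepsilon>1$ or $m<2rK$, so assume neither holds.

### A.1 The estimator

Put $\eta=\varepsilon^{2/r^2}$ and $t_*=K^{-1/(r-1)}/n$. Partition the categories as follows.

- $A_0$ contains those with $p_x<t_*$ and, if $m<\infty$, those with $M_x<r$.
- $A_1$ contains the remaining categories with $p_x\ge\eta/K$.
- $A_2$ contains the rest.

Also let $B=\{x:p_x\ge1/(2K)\}$. Then $p(B)\ge1/2$, and $M_x\ge r$ on $B$ when $m<\infty$. By (2), $v_r(B)\lesssim\varepsilon$ and
$$p(A_0)\le Kt_*+rK/m,\quad p(A_2)\le\eta,\quad v_r(A_1)\le\varepsilon^\alpha,\quad v_{r-1}(A_2)\le Kt_*.\tag{5}$$
For part (a), instead put every category in $A_1$, so that $v_r(A_1)=\varepsilon$. In either case let
$$v=n^{-1/2}+v_r(A_1)+v_{r-1}(A_2).$$

For a polynomial $\omega(t)=\sum_{j\le r}c_jt^j$, let $\hat\omega_x$ be the statistic of Lemma 1 with $k=r$ and kernel $\sum_jc_jZ_1\cdots Z_j$. It is linear in $\omega$ and unbiased for $\omega(\pi(x))$.

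Consider a candidate process $P'\in\Pi_J$ with covariate distribution $p$. Its *discrepancy* $L(P')$ is the least $L\ge1$ with the following two properties.

1. Its moments of order at most $r$ on $A_1$, and of order at most $r-1$ on $A_2$, are within $Lv$ of their estimates.
2. For every monic $\omega$ of degree $r$ with all roots in $[0,1]$,
$$\Big|\sum_Bp_x\{\hat\omega_x-\omega(\pi'(x))\}\Big|\le L(\varepsilon+d\,n^{-1/2}),$$
where $d$ is the diameter of the set formed by the roots of $\omega$ and the values of $\pi'$.

Choose a candidate $\hat P$ whose discrepancy is within one of the infimum. Let $\hat\tau$ be its average treatment effect.

### A.2 The true process has small discrepancy

We show that $\mathbb EL(P)\lesssim1$ for the true process $P$. For property 1 this is Lemma 1.

For property 2, let $t$ be a value of $\pi$ and let $0\le j\le r$. Define $\zeta_{t,j}$ as the sum of $p_x\{\hat\omega_x-\omega(t)\}$ over the $x\in B$ with $\pi(x)=t$, for the polynomial $\omega(\cdot)=(\cdot-t)^j$. Lemma 1 gives $\mathbb E|\zeta_{t,j}|\lesssim n^{-1/2}+\varepsilon$. For $j=r$ the symmetrized kernel is $\prod_i(Z_i-t)$, so it gives $\mathbb E|\zeta_{t,r}|\lesssim\varepsilon$.

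For a general $\omega$, Taylor expansion at each value of $\pi$ yields
$$\sum_Bp_x\{\hat\omega_x-\omega(\pi(x))\}=\sum_t\sum_{j=0}^r\frac{\omega^{(j)}(t)}{j!}\,\zeta_{t,j}.$$
The coefficient is $1$ for $j=r$ and $O(d)$ for $j<r$. So property 2 holds for all $\omega$ at once, with $L$ a constant times
$$\sum_t\frac{|\zeta_{t,r}|}{\varepsilon}+\sum_t\sum_{j<r}\frac{|\zeta_{t,j}|}{n^{-1/2}+\varepsilon}.$$
This quantity has bounded mean.

### A.3 Comparing the two processes

Put $L=L(P)+L(\hat P)$. Then $L\le2L(P)+1$, so $\mathbb EL\lesssim1$.

Label the levels of $P$ as $t_1,\dots,t_J$ and those of $\hat P$ as $t_{J+1},\dots,t_{2J}$. If a process has fewer than $J$ levels, repeat one and assign no categories to the extra labels. Let $d$ be the diameter of these $2J$ points.

Some label $l\le J$ carries mass at least $1/(2J)$ within $B$. Let $l'\ne l$ be a label whose value is farthest from $t_l$, so that $|t_l-t_{l'}|\ge d/2$. Define
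$$\omega_1(t)=\prod_{i\ne l}(t-t_i),\qquad\omega_2(t)=\prod_{i\ne l,l'}(t-t_i).$$
Their degrees are $r$ and $r-1$.

*The set $A_1$.* Only label $l$ contributes to the sums in (3) and (4) for $\omega_1$. The sum of absolute values in (4) therefore equals the left side of (3). Hence the two values of $\bar\tau_{A_1}$ differ by $O(Lv)$.

*The set $B$.* Apply property 2 with $\omega_1$ to both processes and subtract. Again only label $l$ contributes, so
$$|\omega_1(t_l)|\lesssim L(\varepsilon+dn^{-1/2}).$$
If $d>\varepsilon^{1/r}$, divide by $|t_l-t_{l'}|$. Otherwise use $|\omega_2(t_l)|\le d^{r-1}$. In both cases
$$|\omega_2(t_l)|\lesssim L(\varepsilon^{1-1/r}+n^{-1/2}).\tag{6}$$

*The set $A_2$.* Only labels $l$ and $l'$ contribute for $\omega_2$. Let $w_l$ and $w_{l'}$ be their masses within $A_2$. By (3),
$$w_{l'}|\omega_2(t_{l'})|\le w_l|\omega_2(t_l)|+CLv.$$
Since $w_l\le p(A_2)$, inequalities (4) and (6) show that the two values of $\bar\tau_{A_2}$ differ by $O(L\{v+p(A_2)\varepsilon^{1-1/r}\})$.

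Adding the contribution of $A_0$ gives
$$\mathbb E|\hat\tau-\bar\tau|\lesssim v+p(A_2)\,\varepsilon^{1-1/r}+p(A_0).\tag{7}$$
This proves the upper bound in (a). Since $\eta\varepsilon^{1-1/r}=\varepsilon^\alpha$, (5) gives the upper bounds in (b) and (c). ∎

## Appendix B. Proof of the lower bounds with $p$ known

### B.1 Reduction to two priors

Fix any $(p,\pi)$ and take $\mu_0=0$. The choices $\mu_1=1/2$ and $\mu_1=1/2+cn^{-1/2}$ give samples at Kullback–Leibler divergence $O(c^2)$. So all the risks and honest lengths considered here are $\gtrsim n^{-1/2}$. We may therefore assume that $n$ is large. To prove a bound of order $\Delta$, it suffices to prove the bound $c\Delta-Cn^{-1/2}$.

We may also give the analyst a Poisson$(2n)$ number of triples. Any procedure for $n$ triples can be run on these, except on an event of exponentially small probability, where it reports $0$. An honest interval keeps coverage at least $0.9$.

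**Lemma 3.** *Suppose two priors give data laws within total variation distance $1/4$. Suppose that under them $\bar\tau$ has mean absolute deviation $O(n^{-1/2})$ from constants $\theta$ and $\theta'$ respectively, and put $\Delta=|\theta'-\theta|$. Then every estimator has average risk at least $c\Delta-Cn^{-1/2}$ under one of the priors. Every interval with coverage $0.9$ has average length at least $c\Delta-Cn^{-1/2}$ under the first.*

*Proof.* We have $\mathbb E|\hat\tau-\theta|+\mathbb E'|\hat\tau-\theta'|\ge3\Delta/4$, which gives the first claim. By Markov's inequality, under each prior the interval comes within $Cn^{-1/2}$ of the corresponding constant with probability at least $0.85$. Under the first prior it therefore comes that close to both with probability at least $0.45$. ∎

In all constructions below, $\mu_0=0$ and $\mu_1=s/\pi$, where $s\in\{\kappa/4,\kappa/2\}$. A unit then has three possible observations, with probabilities
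$$q=(1-\pi,\ s,\ \pi-s).$$
Each entry is at least $\kappa/4$.

**Lemma 4.** *Draw $q$ independently in each category $x$, from $\nu_x$ under the first prior and from $\nu_x'$ under the second. Assume the following.*

1. *Both laws are supported in a common set of sup-norm diameter at most $\delta_x\le1$, and $n_x\delta_x^2\lesssim1$.*
2. *Each monomial of degree $j$ in $q-\int q\,d\nu_x$ has equal means under the two laws when $j<k$. For $j\ge k$ the means differ by at most $a_x(C\delta_x)^{j-k}$.*
3. *The sum $\sum_xn_x^ka_x^2$ is below a sufficiently small constant.*

*Then Lemma 3 applies with $\Delta=\big|\sum_xp_x\int(s/\pi)\,d(\nu_x'-\nu_x)\big|$.*

*Proof.* Under either prior, $\mathbb V(\bar\tau)\lesssim\sum_xp_x^2\delta_x^2\lesssim1/n$. It remains to bound the total variation distance.

Fix $x$, and write $\bar q=\int q\,d\nu_x$ and $\sigma=\nu_x'-\nu_x$. Given $i$ units in the category, let $F$ and $F'$ be the laws of their ordered observations. Taylor's theorem gives $\int\log q_o\,d\nu_x\ge\log\bar q_o-C\delta_x^2$. By Jensen's inequality,
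$$F(o_1,\dots,o_i)\ge e^{-C\delta_x^2i}\,\bar q_{o_1}\cdots\bar q_{o_i}.$$
With $\langle u,u'\rangle=\sum_ou_ou_o'/\bar q_o$, it follows that
$$\chi^2(F',F)\le e^{C\delta_x^2i}\iint\big(1+\langle q-\bar q,q'-\bar q\rangle\big)^i\,d\sigma(q)\,d\sigma(q')\le e^{C\delta_x^2i}\sum_{j\ge k}\binom ijC^ja_x^2\delta_x^{2(j-k)}.$$

Under both priors $i$ is Poisson$(2n_x)$, and
$$\mathbb E\Big\{z^i\binom ij\Big\}=\frac{(2n_xz)^j}{j!}e^{2n_x(z-1)}.$$
Take $z=e^{C\delta_x^2}$ and use $n_x\delta_x^2\lesssim1$. The category then has $\chi^2$ divergence $O(n_x^ka_x^2)$. Categories are independent, so the total divergence is at most $\exp(C\sum_xn_x^ka_x^2)-1$, which is small. ∎

### B.2 Theorem 1(a) and (b)

Let $t_l=1/2+lh$ for $0\le l\le k$, where $kh\le1/2-\kappa$. Give $t_l$ the weight $2^{1-k}\binom kl$. The odd-indexed points form a probability distribution $O_k$, and the even-indexed points form another, $E_k$. The finite difference formula says that, for smooth $f$,
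$$\int f\,d(E_k-O_k)=2^{1-k}(-h)^kf^{(k)}(\xi)\quad\text{for some }\xi\in[t_0,t_k].\tag{8}$$
In particular, the moments below order $k$ agree, and $\int t^{-1}\,d(E_k-O_k)\gtrsim h^k$.

Below, the first prior draws $\pi$ from $O_k$ and the second from $E_k$. Unless stated otherwise, $s=\kappa/2$.

*The term $\varepsilon$.* Take $p$ uniform, $k=r$ and $h=c\min(1,\varepsilon^{1/r})$. Both $O_r$ and $E_r$ have $J$ atoms. Lemma 4 applies with $\delta_x=rh$ and $a_x\asymp h^r$, because
$$n_xh^2\le K^{-1/r},\qquad\sum_xn_x^rh^{2r}=h^{2r}/\varepsilon^2\le c^{2r}.$$
It gives $\Delta\gtrsim\min(1,\varepsilon)$. This proves (a), and also (b) when $\varepsilon\ge1$.

*The term $K^{1-1/(r-1)}/n$.* Take $k=r-1$ and a fixed $h$. For $x\ge2$ put
$$p_x=\min\{1/K,\ cK^{-1/(r-1)}/n\}.$$
Category 1 takes the remaining mass and has $\pi=t_0$ under both priors. The support of $E_k$ has $J$ points, including $t_0$, and that of $O_k$ has $J-1$. So both priors lie in $\Pi_J$.

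Apply Lemma 4 with $\delta_1=a_1=0$, and with $\delta_x=1$ and $a_x=2$ for $x\ge2$. It gives $\Delta\gtrsim\min\{1,K^{1-1/(r-1)}/n\}$.

*The term $\varepsilon^\alpha$.* Let $\varepsilon<1$ and $\eta=\varepsilon^{2/r^2}$. If $n\eta>K$, then
$$\varepsilon^{2\alpha}=\frac\eta n\Big(\frac K{n\eta}\Big)^{r-1}\le\frac1n,$$
and there is nothing to prove. So assume $n\eta\le K$.

Take $k=r$ and $h=c\varepsilon^{1/r}$. Give $\lfloor K/2\rfloor$ *rare* categories probability $\eta/K$ each. The others share the remaining mass equally and use the priors of the first construction. They have $p_x\le2/K$, so they contribute $O(c^{2r})$ to the sum in Lemma 4. Their contribution to the difference in effects is positive.

In a rare category, given $\pi=t_l$, let $s=\kappa/4$ with probability $l/r$ and $s=\kappa/2$ otherwise. The conditional mean of a function $f(\pi,s)$ given $\pi=t$ is
$$g(t)=f(t,\kappa/2)+\frac{t-1/2}{rh}\{f(t,\kappa/4)-f(t,\kappa/2)\}.$$

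Let $f$ be a centered monomial of degree $j$, as in Lemma 4. The expression in braces has degree at most $j-1$ in $t$, so $g$ has degree at most $j$. By (8), the two means of $f$ agree when $j<r$. For $j\ge r$ we have $|g^{(r)}|\lesssim j^r/h$. We may thus take $\delta_x=1$ and $a_x\asymp h^{r-1}$. The rare categories contribute to the sum in Lemma 4 at most a constant times
$$K(n\eta/K)^rh^{2r-2}=c^{2r-2}.$$

For $f=s/\pi$, the function $g$ equals $\{\kappa/2+\kappa/(8rh)\}/t$ plus a constant. Hence $\Delta\gtrsim\eta h^{r-1}\asymp\varepsilon^\alpha$. This completes (b). ∎

### B.3 Theorem 2(b) and (c)

Let $G$ be a distribution on $[\kappa',1-\kappa']$ with at least $J$ support points. We compare it with its Gauss–Lobatto quadrature rule (Gautschi, 2004).

Put $w(t)=(t-\kappa)(1-\kappa-t)$. Let $T$ be the monic orthogonal polynomial of degree $J-1$ for the measure $w\,dG$. Its roots are simple and lie in $[\kappa',1-\kappa']$. Let $G'$ be the interpolatory rule for $G$ on the $J+1$ roots of $wT$.

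By orthogonality, $G'$ and $G$ agree on polynomials of degree at most $2J-1$. For each node there is such a polynomial that is nonnegative on $[\kappa,1-\kappa]$, positive at that node and zero at the others. So $G'$ is a probability distribution.

Hermite interpolation at the roots of $wT^2$ gives, for smooth $f$ and some $\xi\in[\kappa,1-\kappa]$,
$$\int f\,d(G'-G)=b\,\frac{f^{(2J)}(\xi)}{(2J)!},\qquad b=\int wT^2\,dG\ge(\kappa'-\kappa)^2Q_{J-1}(G).$$

Take $s=\kappa/2$. In a category with $n_x\le1$, draw $\pi$ from $G$ under the first prior. Under the second, draw it from $G+(a_x/b)(G'-G)$, where $0\le a_x\le b$. Lemma 4, with $k=2J$ and $\delta_x=1$, gives
$$\Delta\gtrsim\sum_xp_xa_x\quad\text{whenever}\quad\sum_xn_x^{2J}a_x^2\le c.\tag{9}$$

*Part (c).* Let $J\ge1$ be the least integer with $Q_J(G)\le\varepsilon_{2J}$. It is bounded in terms of $\gamma$. By minimality, $Q_{J-1}(G)>0$ and
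$$\ell(G)\le2\min\{Q_{J-1}(G),\varepsilon_{2J}\}.$$
Taking $a_x=c\min(b,\varepsilon_{2J})$ in (9) proves the claim.

*Part (b).* Let $G$ be uniform on $J$ fixed interior points, so that $b$ is a positive constant. Put $k=2J$. We first find $u_x\in[0,1]$ with
$$\sum_xn_x^ku_x^2\le1,\qquad\sum_xp_xu_x\ge\Phi_k(p)/2.$$

If $\sum_xn_x^k\le1$, take $u_x=1$. Otherwise take $u_x=\min(1,zp_x/n_x^k)$, with $z$ chosen so that $\sum_xn_x^ku_x^2=1$. Let $A=\{x:u_x<1\}$. Then $p(A^c)\le\sum_xp_xu_x$ and $v_k(A)\le1/z$. Since $n_x^ku_x\le zp_x$, we also have $1/z\le\sum_xp_xu_x$. This gives the required inequality.

By Cauchy–Schwarz, categories with $n_x>1$ contribute at most $n^{-1/2}$ to $\sum_xp_xu_x$. In those categories, fix $\pi$ at one atom of $G$ under both priors. In the others, take $a_x=cu_x$ in (9). The first prior lies in $\Pi_J$, and $\Delta\ge c\Phi_{2J}(p)-Cn^{-1/2}$. ∎

## Appendix C. Proof of the lower bound in Theorem 1(c)

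The bound $R\gtrsim\rho$ follows from part (b), since an analyst who knows $p$ can simulate unlabeled records. We prove the other term even when all $m$ records are complete, using only two propensity values. As in Appendix B.1, we may assume that $m$ is large. The change of measure below follows Wu and Yang (2016).

*Types.* Consider the rectangle of pairs
$$(\pi,s)\in\{1/2,\,1-\kappa\}\times\{\kappa/4,\,\kappa/2\}.$$
Let $\nu$ and $\nu'$ be uniform on its two diagonals. They give $q$ the same mean. Label them so that $\int(s/\pi)\,d(\nu-\nu')$ is a positive constant.

*Sizes.* Put $D=\lceil3\log_2m\rceil$ and $a=1/(16D^2)$. No polynomial of degree at most $D$ is within $1/8$ of the function $a/u$ on $[a,1]$. Such a polynomial would be bounded by $9/8$ and would fall by at least $1/4$ between $a$ and $2a$. Its derivative would then reach $4D^2$ in absolute value. But Markov's inequality for polynomials bounds that derivative by $(9/8)\cdot2D^2/(1-a)\le2.4D^2$.

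By the Hahn–Banach and Riesz theorems, there are therefore probability laws $F,F'$ on $[a,1]$ with equal moments up to order $D$ and $\int(a/u)\,d(F-F')\ge1/4$.

Define $\beta(du)=(a/u)^2F(du)$, with the remaining mass at zero, and define $\beta'$ likewise from $F'$. The moments of $\beta$ and $\beta'$ agree in orders $2,\dots,D$. Their second moments equal $a^2$. Their means are at most $a$ and differ by at least $a/4$.

*The priors.* Put $H=D/(4e)$ and $k=\min\{K-1,\lfloor m/(Ha)\rfloor\}$. In each of $k$ categories, draw $(u,q)$ independently from
$$\tfrac12(\beta\otimes\nu+\beta'\otimes\nu')\qquad\text{or}\qquad\tfrac12(\beta'\otimes\nu+\beta\otimes\nu'),$$
according to the prior. Give the category a Poisson number of units with mean $Hu$.

Add one category with mean count $2m$, with $\pi=1/2$ and $\mu_0=\mu_1=0$. Let $S$ be the sum of all mean counts, and let $p$ be the mean counts divided by $S$. Since $S\ge2m$, these data contain a sample of size $m$ from the resulting process, except with exponentially small probability.

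*The data laws are close.* In one category, an ordered sequence $o_1,\dots,o_i$ has probability
$$\sum_{j\ge0}\frac{(-1)^j(Hu)^{i+j}}{i!\,j!}\,q_{o_1}\cdots q_{o_i}.$$
Integrate this against the difference of the priors, which is $\frac12(\beta-\beta')\otimes(\nu-\nu')$. Terms with $i\le1$ vanish because of the second factor. Terms with $i\ge2$ and $i+j\le D$ vanish because of the first. The total variation distance over all categories is therefore at most
$$k\sum_{j>D}\frac{(2H)^j}{j!}\le k\,2^{-D}\le\frac14.$$

*The effects differ.* We have $\bar\tau=W/S$, where $W=\sum_xHu_xs_x/\pi(x)$. The mean of $S$ is the same under both priors and lies in $[2m,3m]$. The means of $W$ differ by at least $ckHa$.

Both $W$ and $S$ have variance at most $kH^2a^2\le m$, and $S\ge2m$. So $\bar\tau$ has mean absolute deviation $O(m^{-1/2})$ from $\mathbb EW/\mathbb ES$. Since $Ha=1/(64eD)$, Lemma 3 applies with
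$$\Delta\gtrsim\frac{kHa}m\asymp\min\Big\{1,\frac K{m\log m}\Big\}.\qquad∎$$
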